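# Minimization Beyond Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weakly submodular functions of Borodin, Le and Ye satisfy a submodular inequality whose terms are weighted by cardinalities. They have so far been studied for maximization. We determine how well they can be minimized with a value oracle.

For minimization over nonempty sets, subexponentially many queries give no finite approximation ratio. For values in $[0,1]$, their worst-case additive error is, up to any $\varepsilon>0$, no better than that of trying the ground set and all sets of bounded size. For monotone functions under a lower bound on the cardinality, the best polynomial-time ratio is $\Theta((n/\log n)^2)$. We also show that the class is not characterized by its marginal-gain inequalities, which answers a question of Haupt.

Finally, we allow arbitrary positive weights and require that uncrossing two sets never increases their weighted mean value. For every class of weights closed under sums and minors, minimization takes weakly polynomial time if all weights are submodular, and exponentially many queries otherwise.

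## 1 Introduction

Submodular functions owe their place in combinatorial optimization to three facts. They have a local description by diminishing marginal gains, they can be maximized approximately when nonnegative, and they can be minimized exactly in polynomial time [GLS81]. Any generalization can be tested on these three counts.

Suppose that a company has to open $k$ depots. Opening costs enjoy economies of scale, so they are monotone and submodular. In addition, every two depots exchange goods at a cost equal to their distance. The total cost $f$ need not be submodular, but it satisfies

$$|B|f(A)+|A|f(B)\ \ge\ |A\cap B|\,f(A\cup B)+|A\cup B|\,f(A\cap B). \tag{1}$$

[BLY14] call such functions *weakly submodular*. They were later renamed *proportionally submodular*, and should not be confused with functions of bounded submodularity ratio.

Earlier work concerns maximization. For monotone functions under a cardinality constraint, [BLY14] and [Hau15] show that the greedy algorithm has asymptotic ratio at least about $1/5.95$. [SY20] improve the guarantee to $0.197$, and [GSS20] treat a wider family. Whether the class has a local description is asked in [Hau15, Remark 3.10]. We know of no earlier work on its minimization.

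There is a good reason to expect an efficient minimization algorithm. Inequality (1) says that replacing two intersecting sets by their union and intersection does not increase a weighted mean of their values. Hence the union and intersection of two intersecting minimizers are minimizers, just as in the submodular case. We show that this structure is not enough, and we identify the weights for which it is. All lower bounds below count value queries and hold for randomized algorithms.

- **Local description** (Theorem 3.1). Every instance of (1) for two intersecting, non-nested sets is irredundant, even among monotone functions.
- **Minimization over nonempty sets** (Theorem 3.3). For values in $[0,1]$ there is a sharp threshold $\alpha^*$ for the additive error. Trying the ground set and all sets of bounded size achieves $\alpha^*+\varepsilon$, while $\alpha^*-\varepsilon$ requires exponentially many queries. We describe $\alpha^*$ by linear programs and show $1/2\le\alpha^*\le2/3$. We have no closed form for it.
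- **Monotone functions** (Theorem 3.5). For $\min\{f(S):|S|\ge k\}$, the best polynomial-time ratio, in the worst case over $k$, is $\Theta((n/\log n)^2)$. For monotone submodular functions it is $\sqrt n$ up to logarithmic factors [GHIM09; SF11].
- **General weights** (Theorem 4.4). Inequality (1) belongs to the weight $1/|S|$. Among classes of weights closed under sums and minors, those that permit efficient minimization are exactly the classes of submodular weights.

The lower bounds hide a random set behind truncated rank functions, an idea from [GHIM09; SF11]. A submodular function cannot hide its minimizer in this way. The new step is to superimpose such functions over many scales and to pay for the resulting violation of submodularity with the slack that the weights provide. Our algorithm for submodular weights adapts the ellipsoid approach of [GLS81] and the greedy vectors of [Edm70]. The closest work on non-submodular minimization that we know is [EJ20], which finds the optimal approximation for differences of monotone functions with approximately diminishing or increasing returns.

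Section 2 fixes notation and introduces the hiding construction. Section 3 treats weakly submodular functions, and section 4 treats general weights. Two calculations are postponed to Appendix A.

## 2 Preliminaries

Throughout, $V$ is a set of $n$ elements, $\mathcal P(V)$ is its power set, $x^+:=\max\{x,0\}$ and $\Delta^ef(C):=f(C\cup\{e\})-f(C)$. Whenever a pair $A,B\subseteq V$ is under discussion, we write

$$a=|A|,\quad b=|B|,\quad c=|A\cap B|,\quad u=|A\cup B|,\quad p=a-c,\quad q=b-c,$$

so that $ab=uc+pq$. We also write

$$\square f:=f(A\cup B)+f(A\cap B)-f(A)-f(B).$$

Thus $f$ is submodular if and only if $\square f\le0$ for all pairs. The pair *overlaps* if $c,p,q>0$.

**2.1 Definition (Weakly Submodular, [BLY14])** *A function $f:\mathcal P(V)\to\mathbf R_+$ is weakly submodular if $f(\varnothing)=0$ and (1) holds for all $A,B\subseteq V$.*

Let $\sigma(f)$ be the left side of (1) minus the right side. Then

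$$\sigma(f)=q\big(f(A)-f(A\cap B)\big)+p\big(f(B)-f(A\cap B)\big)-c\,\square f. \tag{2}$$

We call a real function on the nonempty sets *admissible* if $\sigma(f)\ge0$ for all overlapping pairs. The admissible functions form a convex cone. It contains all constants and, by (2), all monotone submodular functions.

For nested pairs $\sigma(f)=0$, and for disjoint pairs (1) follows from $f\ge0=f(\varnothing)$. So a nonnegative admissible function becomes weakly submodular when we set $f(\varnothing):=0$.

At times we use *relative sizes*. This means that $a,b,c,u,p,q$ are divided by $n$, and that $s:=|S|/n$. The sign of $\sigma$ is unaffected.

**2.2 Lemma (Endpoints)** *An admissible function of the form $\phi(|S|)$ attains its minimum at the singletons or at $V$.*

Proof: For $p=q=1$, inequality (1) reads $2(c+1)\phi(c+1)\ge c\,\phi(c+2)+(c+2)\phi(c)$. So both neighbors of an interior minimum are minima. ∎

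Algorithms access $f$ through a value oracle. They may be randomized, and must give an acceptable output with probability at least $2/3$ on every instance. The next lemma is standard.

**2.3 Lemma (Indistinguishability)** *Let $f_0$ be a fixed function and $f_R$ a random instance with $\mathbf P[f_R(S)\ne f_0(S)]\le\pi$ for every $S$. Suppose that every acceptable output for $f_R$ is a set on which $f_R$ and $f_0$ differ. Then every algorithm needs at least $\frac{2}{3\pi}-1$ queries.*

Proof: Fix the random bits of an algorithm with $Q$ queries, and run it on $f_0$. With probability at least $1-(Q+1)\pi$, the function $f_R$ agrees with $f_0$ on all queries and on the output. The run on $f_R$ is then the same, and it fails. ∎

We now construct a function that vanishes on almost every query, is positive on the complement of a hidden set $R$, and has controlled second differences.

**2.4 Lemma (Hidden Discount)** *Use relative sizes. Let $0<\rho\le1/2$ and $0<t_0<t_1\le1$, and let $\nu:(0,1]\to\mathbf R_+$ be continuous. For $R,S\subseteq V$ put $j:=|S\cap R|/n$ and*

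$$H(S):=\int_{t_0}^{t_1}\nu(t)\,\big(\min\{s,t\}-j-(1-\rho)t\big)^+\,\mathrm dt .$$

1. *For every pair, $-\square H\le\int_0^p\int_0^q\nu(c+x+y)\,\mathrm dy\,\mathrm dx$.*
2. *We have $0\le H\le\rho\int_{t_0}^{t_1}t\,\nu(t)\,\mathrm dt$. If $t_0\le t_2\le\min\{t_1,1-|R|/n\}$, then $H(V\setminus R)\ge\rho\int_{t_0}^{t_2}t\,\nu(t)\,\mathrm dt$.*
3. *Let $R$ be uniformly random of a fixed size at least $(\rho+\eta)n$, where $\eta>0$. Then $\mathbf P[H(S)\neq0]\le\exp(-\eta^2t_0n)$ for every $S$.*

Proof: Let $H_t(S)$ be the positive part in the integrand. Then

$$\min\{s,t\}-H_t(S)=\min\big\{t,\ j+\min\{s-j,(1-\rho)t\}\big\}.$$

The right side is a truncation of a monotone submodular function, so it is submodular. Hence $-\square H\le-\square\Phi$ for $\Phi(s):=\int_{t_0}^{t_1}\nu(t)\min\{s,t\}\,\mathrm dt$. The function $\Phi$ is continuously differentiable, with $\Phi''=-\nu$ on $(t_0,t_1)$ and $\Phi''=0$ outside $[t_0,t_1]$. This proves the first claim.

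For the second, note that $0\le H_t\le\rho t$, and that $H_t(S)=\rho t$ if $j=0$ and $s\ge t$.

Finally, $H_t(S)>0$ with $t\ge t_0$ forces $s>t_0/2$ and $j<\rho s$. By Hoeffding's inequality for sampling without replacement [Hoe63], the event $j<\rho s$ has probability at most $\exp(-2\eta^2|S|)$. ∎

## 3 Weakly Submodular Functions

### 3.1 There Is No Local Formulation

For $\varnothing\ne C\subseteq D$ and $e\notin D$, inequality (1) for the pair $C\cup\{e\},D$ reads

$$\Delta^ef(D)\le\frac{|D|}{|C|}\,\Delta^ef(C)+\frac{f(D)-f(C)}{|C|}. \tag{3}$$

The greedy analysis in [Hau15] uses only these inequalities, and Remark 3.10 there asks whether they imply (1). They do not, and neither does any family that omits even one overlapping pair.

**3.1 Theorem (Irredundancy)** *Let $A_0,B_0\subseteq V$ overlap. There is a monotone $f:\mathcal P(V)\to\mathbf R_+$ with $f(\varnothing)=0$ that violates (1) for $\{A_0,B_0\}$ and satisfies it for every other pair.*

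Proof: Let $C_0:=A_0\cap B_0$, $X:=A_0\setminus B_0$, $Y:=B_0\setminus A_0$ and $U:=X\cup Y$. Call a nonempty $Z\subseteq U$ *pure* if it lies in $X$ or in $Y$, and *mixed* otherwise. Define

$$F(Z):=\begin{cases}0&Z=\varnothing,\\ |C_0|&Z\text{ pure},\\ 2|C_0|+|Z|&Z\text{ mixed}.\end{cases}$$

We first consider $S\mapsto F(S\cap U)$ on the sets between $C_0$ and $C_0\cup U$. Let $A,B$ be a non-nested pair of such sets. Put $Z:=A\cap B\cap U$ and $\gamma(S):=F(S\cap U)-F(Z)$ for $S\supseteq A\cap B$. Then

$$\sigma=b\,\gamma(A)+a\,\gamma(B)-c\,\gamma(A\cup B).$$

- If $Z$ is mixed, then $\gamma(S)=|S|-c$, so $\sigma=2pq$.
- If $Z$ is pure, say $Z\subseteq X$, then $\gamma(S)=|S|$ when $S$ meets $Y$, and $\gamma(S)=0$ otherwise. So $\sigma=0$ if $A\cup B$ misses $Y$, and $\sigma\ge ab-uc=pq$ otherwise.
- If $Z=\varnothing$, then $\gamma(A),\gamma(B)\ge c$ and $\gamma(A\cup B)\le a+b$. So $\sigma\ge0$, with equality exactly when $A\cap U$ and $B\cap U$ are pure and their union is mixed.

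Thus $\sigma$ is always a nonnegative integer. Among the non-nested pairs with union $C_0\cup U$, it vanishes only for $\{A_0,B_0\}$. Now increase $F(U)$ by $1/n$. This lowers $\sigma$ by $c/n\in(0,1)$ for the non-nested pairs with that union, and changes nothing else. So exactly one inequality is violated.

To extend the function to $\mathcal P(V)$, put

$$f(S):=F(S\cap U)+M_1\cdot\mathbb 1[S\setminus U\ne C_0]\cdot|S\cap U|+M_2\,|S\setminus U|,$$

where $M_1$ is large and $M_2$ is large compared with $M_1$. Then $f$ is monotone and $f(\varnothing)=0$.

Let $A,B$ be non-nested. If they differ outside $U$, then by (2) the last term contributes at least $M_2$ to $\sigma(f)$, so $\sigma(f)>0$. If $A\setminus U=B\setminus U\ne C_0$, the last term contributes $0$ and the middle term contributes $2M_1pq$, so again $\sigma(f)>0$. The remaining pairs were treated above. ∎

**3.2 Corollary** *For $n\ge5$, the inequalities (3) define a strictly larger class than (1), even among monotone functions with $f(\varnothing)=0$. Moreover, each of the $(\frac12-o(1))4^n$ overlapping pairs defines its own facet of the cone of monotone weakly submodular functions.*

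Proof: For the first claim, take $c=1$ and $p=q=2$. For the second, the function $|S|$ satisfies all monotonicity constraints and all non-nested instances of (1) strictly. So the cone has full dimension in $\{f:f(\varnothing)=0\}$, and irredundant inequalities define distinct facets. ∎

### 3.2 Minimization over Nonempty Sets

The empty set minimizes every weakly submodular function, so we minimize over nonempty sets. For submodular functions, this problem reduces to $n$ ordinary minimizations.

For $k\ge2$, let $\alpha_k$ be the largest $\alpha$ for which there is a function $\phi:\{1,\dots,k\}\to\mathbf R_+$ such that $\phi(|S|)$ is admissible on a $k$-element ground set and

$$\phi(1)\ge\alpha,\qquad\phi(k)=0,\qquad\phi(i)+\alpha\,\frac ik\le1\quad(1\le i\le k). \tag{4}$$

This is a linear program. Put $\alpha^*:=\limsup_{k\to\infty}\alpha_k$.

**3.3 Theorem** *We have $1/2\le\alpha^*\le2/3$. Consider the minimization of weakly submodular functions $f:\mathcal P(V)\to[0,1]$ over nonempty sets, and let $\varepsilon>0$.*

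1. *For some constant $m=m(\varepsilon)$, the best of $V$ and the nonempty sets of size at most $m$ has additive error at most $\alpha^*+\varepsilon$.*
2. *For some $\gamma=\gamma(\varepsilon)>0$ and infinitely many $n$, additive error $\alpha^*-\varepsilon$ requires $\exp(\gamma n)$ queries. This holds even if the minimum is promised to be $0$.*

*In particular, subexponentially many queries give no finite approximation ratio.*

Proof: *The bounds on $\alpha^*$.* Lowering the value of the whole ground set preserves admissibility. So $\alpha=1/2$ is feasible, with $\phi(i)=1/2$ for $i<k$.

Conversely, for $k\ge3$, inequality (1) with $c=1$ and $a=b=\lceil k/2\rceil$ gives $\phi(a)\ge(1-\frac1{2a})\alpha$. By (4), this implies $\alpha\,(3/2-1/k)\le1$.

*The algorithm.* Let $T$ be a minimizer, and assume $k:=|T|>m$. After subtracting a constant, $f$ is admissible, $0\le f\le1$ on nonempty sets, and $f(T)=0$. Let $\alpha$ be the value found, and let $\phi(i)$ be the average of $f$ over the $i$-subsets of $T$. Then $\phi(|S|)$ is admissible on $T$, being an average of permuted copies of $f$. Also $\phi(1)\ge\alpha$ and $\phi(k)=0$.

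For nonempty $C\subseteq T$, apply (1) to $T$ and $B:=C\cup(V\setminus T)$. This gives

$$k\ \ge\ kf(B)\ \ge\ |C|f(V)+nf(C)\ \ge\ |C|\,\alpha+kf(C).$$

Averaging over $C$ yields the last condition in (4). Thus $\alpha\le\alpha_k$, which is at most $\alpha^*+\varepsilon$ if $m$ is large.

*The lower bound.* It suffices to rule out error $\alpha^*-O(\varepsilon)$ when $1/\varepsilon\ge8$ is an integer. Take a large $k$ with $\alpha:=\alpha_k\ge\alpha^*-\varepsilon$, and a function $\phi$ as in (4). Let $\ell:=\lfloor\varepsilon^2k\rfloor$.

The differences $\phi(n-\ell)-\phi(n)$ for $n=k,k-\ell,\dots,k-(1/\varepsilon-1)\ell$ sum to at most $1$. So we can fix $n$ with

$$(1-\varepsilon)k\le n\le k,\qquad\phi(n-\ell)\le\phi(n)+\varepsilon .$$

Let $|V|=n$, and let $R$ be a uniformly random $\ell$-subset of $V$. For large $k$ we have $\frac34\varepsilon^2\le\ell/n\le2\varepsilon^2$. From now on we use relative sizes. The instance will be the sum of a symmetric part and a hidden part.

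The symmetric part is

$$h(S):=\phi(|S|)+\phi(n)\,\tau(s),\qquad\tau(s):=\varepsilon+4\min\{s,3\varepsilon\}-\exp\big((s-1)/\varepsilon\big).$$

It is admissible by Lemma A.1. Directly from the definition,

$$\tau\le13\varepsilon,\qquad\tau(1/n)\ge0,\qquad\tau(1)\ge-1,\qquad\tau(1-\ell/n)\le-1+15\varepsilon .$$

Hence $h\ge\alpha$ on singletons, $h(V)\ge0$ and $h(V\setminus R)\le16\varepsilon$. By Lemma 2.2, $h\ge0$.

For the hidden part, take $H$ from Lemma 2.4 with

$$\rho:=\frac{\varepsilon^2}2,\qquad\nu(t):=\frac{2\varepsilon}{t^2},\qquad t_1:=\frac12,\qquad t_0:=\frac12\exp(-\varepsilon^{-3}).$$

Then $\rho\int_{t_0}^{t_1}t\,\nu(t)\,\mathrm dt=1$, so $0\le H\le1=H(V\setminus R)$. Put $G:=1+\varepsilon-H\ge\varepsilon$. For an overlapping pair,

$$\square G\le\int_0^p\!\!\int_0^q\frac{2\varepsilon\,\mathrm dy\,\mathrm dx}{(c+x+y)^2}=2\varepsilon\ln\frac{ab}{uc}\le2\varepsilon\,\frac{pq}{uc}.$$

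Therefore the function $S\mapsto s\,G(S)$ is admissible:

$$\sigma(sG)=pq\big(G(A)+G(B)\big)-uc\,\square G\ \ge\ 0 .$$

Now define the admissible functions

$$f_R:=h+\alpha\,sG,\qquad f_0:=h+\alpha(1+\varepsilon)s .$$

We have $f_0\ge\alpha$ on singletons and on $V$. By Lemma 2.2, $f_0\ge\alpha$ on all nonempty sets. In contrast, $f_R(V\setminus R)\le17\varepsilon$. From (4) and $n\ge(1-\varepsilon)k$ we obtain $0\le f_R\le f_0\le1+16\varepsilon$.

The minimum of $f_R$ does not depend on $R$. Subtract it from both functions, divide by $1+16\varepsilon$, and give the empty set the value $0$. Now $f_R$ is weakly submodular, takes values in $[0,1]$ and has minimum $0$ over nonempty sets. On every nonempty set where it agrees with $f_0$, its value is at least $(\alpha^*-18\varepsilon)/(1+16\varepsilon)$.

By Lemma 2.4 with $\eta=\varepsilon^2/4$, the two functions differ on any fixed set with probability $\exp(-\Omega(n))$. Lemma 2.3 concludes the proof. ∎

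**3.4 Remark (No Short Certificates)** By the min-max theorem of [Edm70], polynomially many function values certify the minimum of a submodular function. No such certificate exists here. For any family of subexponentially many sets, some $f_R$ agrees with the weakly submodular function $f_0$ on the whole family and has a much smaller minimum.

### 3.3 Monotone Objectives

For monotone functions, such as the depot costs of the introduction, the natural problem is

$$\mathrm{OPT}:=\min\{f(S):|S|\ge k\}. \tag{5}$$

We determine the trade-off between the number of queries and the ratio.

**3.5 Theorem** *Consider (5) for monotone weakly submodular functions, and let $1\le t\le n$.*

1. *For every $k$, a randomized algorithm achieves ratio $O((n/t)^2)$ in time $2^t\,\mathrm{Poly}(n)$.*
2. *For $n\ge32$ and $k=\lfloor n/32\rfloor$, every algorithm with at most $2^t$ queries has ratio $\Omega((n/t)^2)$.*

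*In particular, the best polynomial-time ratio is $\Theta((n/\log n)^2)$.*

Proof: *The algorithm.* For $k<4$ we enumerate. Otherwise we run Algorithm 1.

```
Algorithm 1: Sample and Complete
c₀ ← ⌈tk/(4n)⌉
for c = c₀ to 2c₀ − 1 do
    repeat ⌈30 n² 2^t⌉ times
        C ← a uniformly random c-subset of V
        Y ← the k − c elements e ∉ C with the smallest Δ^e f(C)
        record C ∪ Y
return the cheapest recorded set
```

Let $T$ be optimal, with $|T|=k$. Suppose that $C\subseteq T$, and put $\Sigma:=\sum_{e\in T\setminus C}\Delta^ef(C)$. By the choice of $Y$, we have $\sum_{e\in Y}\Delta^ef(C)\le\Sigma$. So (3), applied to $C\subseteq T$, gives

$$\sum_{e\in Y\setminus T}\Delta^ef(T)\le\frac kc\,(\Sigma+\mathrm{OPT}).$$

Add the elements $e_1,e_2,\dots$ of $Y\setminus T$ to $T$ one at a time, and let $\delta_i$ be the total gain after $i$ steps. All these sets have at most $2k$ elements, so (3) with base set $T$ gives

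$$\delta_i\le(1+1/k)\,\delta_{i-1}+2\Delta^{e_i}f(T).$$

There are at most $k$ steps, and $(1+1/k)^k<3$. Hence

$$f(C\cup Y)\le f(T\cup Y)\le\mathrm{OPT}+\frac{6k}{c}\,(\Sigma+\mathrm{OPT}). \tag{6}$$

Let $\phi(i)$ be the average of $f$ over the $i$-subsets of $T$. Since $2c_0\le k$, some $c\in[c_0,2c_0)$ has $\phi(c+1)-\phi(c)\le\mathrm{OPT}/c_0$. For this $c$, conditionally on $C\subseteq T$, we have $\mathbf E[\Sigma]\le k\,\mathrm{OPT}/c_0$. So with conditional probability at least $1/2$, the right side of (6) is $O((k/c_0)^2)\,\mathrm{OPT}$, and $k/c_0\le4n/t$.

Finally, using $x\ln(\mathrm e/x)\le1$ for $x=k/n$,

$$\mathbf P[C\subseteq T]=\binom kc\Big/\binom nc\ \ge\ \Big(\frac k{\mathrm en}\Big)^{2c_0}\ \ge\ \frac{\exp(-t/2)}{(\mathrm en)^2}.$$

The number of repetitions therefore suffices.

*The lower bound.* Put $r:=t+2$ and

$$E(x):=\begin{cases}0&x\le r,\\ 2(x-r)^2&r\le x\le2r,\\ x^2-2r^2&x\ge2r.\end{cases}$$

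Let $T$ be a uniformly random $k$-subset of $V$. Define

$$d(S):=|S\cap T|-\tfrac1{16}|S\setminus T|,\qquad f_T(S):=|S|^2-E(d(S))+r\min\{|S|,4r\}. \tag{7}$$

By Lemma A.2, $f_T$ is monotone and weakly submodular. Its optimum is at most $f_T(T)\le6r^2$.

If $d(S)\le r$, then $f_T(S)$ equals $f_0(S):=|S|^2+r\min\{|S|,4r\}$, which exceeds $k^2$ on every feasible set. Sampling without replacement has no larger exponential moments than sampling with replacement [Hoe63, Theorem 4]. So for fixed $S$,

$$\mathbf E[\exp d(S)]\le\Big(\tfrac1{32}\exp(1)+\tfrac{31}{32}\exp(-\tfrac1{16})\Big)^{|S|}\le1 .$$

Thus $\mathbf P[f_T(S)\ne f_0(S)]\le\exp(-r)$. By Lemma 2.3, ratio $k^2/(6r^2)$ requires at least $\frac23\exp(t+2)-1>2^t$ queries. ∎

## 4 Weighted Submodularity

We now ask which property of the coefficients in (1) is responsible for the hardness. A *weight* is a function $\omega:\mathcal P(V)\to(0,\infty)$.

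**4.1 Definition (Mean Submodular)** *A function $f:\mathcal P(V)\to\mathbf R$ is $\omega$-mean submodular if for all $A,B\subseteq V$,*

$$\frac{\omega(A)f(A)+\omega(B)f(B)}{\omega(A)+\omega(B)}\ \ge\ \frac{\omega(A\cup B)f(A\cup B)+\omega(A\cap B)f(A\cap B)}{\omega(A\cup B)+\omega(A\cap B)}. \tag{8}$$

Several known classes have this form.

- The weight $\omega=1$ gives the submodular functions.
- The weight $\omega(S)=1/|S|$, on intersecting pairs, gives (1).
- For positive modular $g$, the weight $1/g$ gives (1) with $g$ in place of the cardinality. These are the $g$-submodular functions proposed in [Hau15, Remark 3.13].

For every weight, the minimizers of $f$ are closed under union and intersection. In particular, the largest minimizer is invariant under all symmetries of $f$. So there is no symmetry gap in the sense of [Von13] from which to derive hardness.

Scaling $\omega$, or adding a constant to $f$, does not affect (8). For any real $\lambda$, put

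$$G:=\omega\cdot(f-\lambda),\qquad\kappa:=\frac{\square\omega}{\omega(A)+\omega(B)}.$$

Then the left side of (8) minus the right side equals

$$\frac{\kappa\,\big(G(A)+G(B)\big)-\square G}{\omega(A\cup B)+\omega(A\cap B)}. \tag{9}$$

For example, (9) shows that $-h/\omega$ is $\omega$-mean submodular whenever $h\ge0$ is supermodular and $\omega$ is submodular. After fixing one vertex of the solution, this covers the densest subgraph problem with a concave size function, solved in [KM18].

Such ratio problems are usually solved by minimizing $G$ for guesses $\lambda$ of the optimal value. In general this fails here, because $G$ need not be submodular once $\lambda>\min f$. A constant $f$ with a non-modular $\omega$ already shows this. However, the greedy vectors of $G$ still give valid bounds on its *minimal* negative sets, and that is enough.

**4.2 Theorem** *Let $\omega$ be submodular with $1\le\omega\le W$, and let $f:\mathcal P(V)\to\{0,\dots,M\}$ be $\omega$-mean submodular. Given $M$, $W$ and value oracles for $f$ and $\omega$, a minimizer of $f$ can be found deterministically with $\mathrm{Poly}(n,\log M,\log W)$ oracle calls and operations on real numbers.*

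Proof: By binary search, it suffices to do the following for half-integers $\lambda\in(0,M)$: find a set on which $G=\omega\cdot(f-\lambda)$ is negative, or conclude that there is none.

If $G(A\cup B)$ and $G(A\cap B)$ are nonnegative, then $G(A)+G(B)\ge0$ by (8). Since $\kappa\le0$, (9) yields

$$G(A\cup B)\ge0\ \text{ and }\ G(A\cap B)\ge0\quad\Longrightarrow\quad\square G\le0. \tag{10}$$

Suppose that a negative set exists, and fix an inclusion-minimal one, $T$. Then $G(T)\le-1/2$.

Given $z\in[0,1]^V$, order the elements so that $z(v_1)\ge\dots\ge z(v_n)$. Evaluate $G$ on the sets $P_i:=\{v_1,\dots,v_i\}$ for $0\le i\le n$. If a value is negative, we are done. Otherwise put $x(v_i):=G(P_i)-G(P_{i-1})$. Then $G(\varnothing)+\langle x,z\rangle$ is a convex combination of the values $G(P_i)$, so it is nonnegative.

For $v_i\in T$, the sets $T\cap P_i$ and $P_{i-1}$ have union $P_i$, and their intersection is a proper subset of $T$. So (10) applies and gives

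$$x(v_i)\le G(T\cap P_i)-G(T\cap P_{i-1}).$$

Summing over $T$, we obtain $G(\varnothing)+\langle x,\mathbb 1_T\rangle\le G(T)\le-1/2$. Since $|x(v_i)|\le2MW$, it follows that $\langle x,y\rangle<\langle x,z\rangle$ for all $y$ in the box

$$Q:=\big\{y\in[0,1]^V:\ \|y-\mathbb 1_T\|_\infty<1/(4nMW)\big\}.$$

In particular, if $x=0$, we may conclude that there is no negative set.

Run the central-cut ellipsoid method, starting from a ball around the cube. Cut with $x$ if the center $z$ lies in the cube, and with a violated constraint of the cube otherwise. Until a negative set is found, every ellipsoid contains $Q$. Each step multiplies the volume by at most $\exp(-1/(2n+2))$, while $Q$ has volume $(4nMW)^{-n}$. So if a negative set exists, one is found within $O(n^2\log(4nMW))$ steps. ∎

If $\kappa>0$, then (9) allows $G$ to violate submodularity where it is positive. This is enough to hide a minimizer, however small the constant in front of the violation is.

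**4.3 Theorem** *For every $K\ge1$ there is a $\gamma>0$ such that the following holds for all large $n$. Let $1\le\omega\le K$, and suppose that, in relative sizes,*

$$pq/K\le\kappa\le Kpq\qquad\text{for all }A,B\subseteq V. \tag{11}$$

*Then minimizing $\omega$-mean submodular functions $f:\mathcal P(V)\to\{0,\dots,n^3\}$ within additive error $\gamma n^3$ requires $\exp(\gamma n)$ queries, even if $\omega$ is known.*

Proof: Let $\beta(t):=t(1-t)(2t-1)$. On $[0,1]$ this function is $1$-Lipschitz, and

$$\beta(0)=\beta(1)=\int_0^1\beta(t)\,\mathrm dt=0,\qquad\int_0^1t\,\beta(t)\,\mathrm dt=\frac1{60}.$$

For a pair $A,B$, put $\Gamma:=a(1-a)+b(1-b)$. We claim that

$$\int_0^1\!\!\int_0^1\beta(c+xp+yq)\,\mathrm dy\,\mathrm dx\le2\Gamma. \tag{12}$$

Let $\theta:=\min\{a,1-a\}+\min\{b,1-b\}\le2\Gamma$. The argument $c+xp+yq$ is within $\theta$ of $0$ if $a,b\le1/2$, and within $\theta$ of $1$ if $a,b\ge1/2$. If $a\ge1/2\ge b$, it is within $\theta$ of $x$, because

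$$c+xp+yq-x=(1-x)c+yq-x(1-a).$$

The last case is symmetric. Now (12) follows from the listed properties of $\beta$.

Let $0<\rho\le1/(5K)$ be a small constant, and let $R$ be uniformly random of size $\lceil(\rho+\rho^2)n\rceil$. Take $H$ from Lemma 2.4 with $t_0:=\rho$, $t_1:=1$ and

$$\nu(t):=2+\frac{\beta(t)}{2K}-5K\rho\ \in[0,3].$$

Then $0\le H\le2\rho$. Define $G(S):=s(1-s)-H(S)$.

The term $s(1-s)$ contributes $-2pq$ to $\square G$. So Lemma 2.4 and (12) give

$$\square G\le pq\,(\Gamma/K-5K\rho).$$

On the other hand, (11) gives

$$\kappa\,\big(G(A)+G(B)\big)\ge\kappa\,(\Gamma-4\rho)\ge pq\,(\Gamma/K-4K\rho).$$

By (9), the function $G/\omega$ satisfies (8) with slack at least $\rho\,pq/2$. This is at least $\rho/(2n^2)$ for non-nested pairs. So for large $n$ the slack absorbs rounding, and

$$f_R:=\big\lfloor n^3\,(G/\omega+1/2)\big\rfloor$$

is $\omega$-mean submodular, with values in $\{0,\dots,n^3\}$.

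Define $f_0$ in the same way with $H=0$. Then $f_0\ge\lfloor n^3/2\rfloor$ everywhere. For large $n$, with implied constants depending only on $K$,

$$G(V\setminus R)\ \le\ \frac{|R|}n-\rho\int_\rho^{1-|R|/n}t\,\nu(t)\,\mathrm dt\ =\ \rho-\rho\Big(1+\frac1{120K}\Big)+O(\rho^2).$$

Fix $\rho$ so small that this is at most $-\rho/(240K)$. Then $\min f_R\le\min f_0-\Omega(n^3)$. Lemma 2.4 with $\eta=\rho^2$ and Lemma 2.3 finish the proof. ∎

A *minor* of a weight is obtained by fixing some elements to lie inside or outside the set. As usual for classes of cost functions, we also allow renaming elements and adding elements that the weight ignores.

**4.4 Theorem (Dichotomy)** *Let $\mathcal W$ be a class of weights closed under sums and minors, and consider the minimization of integer-valued $\omega$-mean submodular functions for $\omega\in\mathcal W$. If all weights in $\mathcal W$ are submodular, the problem is solvable in weakly polynomial time, in the sense of Theorem 4.2. Otherwise it requires $2^{\Omega(n)}$ queries, even for values in $\{0,\dots,n^3\}$.*

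Proof: The first case is Theorem 4.2.

In the second case, some weight has a minor $\omega_0$ on two elements with

$$\delta:=\omega_0(\{1,2\})+\omega_0(\varnothing)-\omega_0(\{1\})-\omega_0(\{2\})>0.$$

Place a copy of $\omega_0$ on every two-element subset of $V$, and let $\omega\in\mathcal W$ be the sum. Then $\omega=\Theta(n^2)$ and $\square\omega=\delta\,|A\setminus B|\,|B\setminus A|$. After scaling, $\omega$ satisfies the hypotheses of Theorem 4.3 with a constant $K$. ∎

For weights that depend only on the cardinality, the criterion is concavity.

**4.5 Corollary** *Let $w:(0,1]\to(0,\infty)$ be twice continuously differentiable, and let $\omega(S):=w(|S|/n)$. Consider the minimization of an integer-valued function that is defined, and satisfies (8), on a given interval $\{S:L\subseteq S\subseteq U\}$ with $L\neq\varnothing$. This takes weakly polynomial time if $w$ is concave, and $2^{\Omega(n)}$ queries otherwise.*

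Proof: Identify the interval with $\mathcal P(U\setminus L)$. If $w$ is concave, then $\omega$ is submodular. Moreover $w$ is bounded above and $w(x)\ge x\,w(1)$, so Theorem 4.2 applies with $W=O(n)$.

Otherwise $w''>0$ on some $[x_1,x_2]\subset(0,1)$ with $x_1<x_2$. Take $|L|=\lceil x_1n\rceil$ and $|U|=\lfloor x_2n\rfloor$. On this interval $\omega=\Theta(1)$ and $\square\omega=\Theta(pq)$ in relative sizes, so Theorem 4.3 applies. ∎

**4.6 Remark ($g$-Submodular Functions)** Let $g(S):=1+\tau|S|/n$. For $\tau=0$, the $g$-submodular functions are the submodular ones. For every fixed $\tau>0$, the weight $1/g$ satisfies (11) on all of $\mathcal P(V)$ for some constant $K$. So unconstrained minimization requires exponentially many queries, however small $\tau$ is.

**4.7 Remark (Open Problems)** We do not know the exact value of $\alpha^*$, or whether Theorem 4.2 has a strongly polynomial version. The minimization of functions with diminishing relative gains [Hau15, Definition 4.1] is not settled by our results.

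## A Mathematical Tools

Here we verify (1) for two functions used in section 3.

**A.1 Lemma** *For $0<\varepsilon\le1/8$, the function $4\min\{s,3\varepsilon\}-\exp((s-1)/\varepsilon)$, where $s=|S|/n$, is admissible.*

Proof: Use relative sizes, and write the function as $\mu(s)-\psi(s)$ with $\psi(s):=\exp((s-1)/\varepsilon)$. Since $\mu$ is concave and nondecreasing, (2) gives

$$\sigma(\mu)\ge q\big(\mu(a)-\mu(c)\big)+p\big(\mu(b)-\mu(c)\big)\ge0. \tag{13}$$

Put $P:=\exp(p/\varepsilon)-1\ge p/\varepsilon$ and $Q:=\exp(q/\varepsilon)-1\ge q/\varepsilon$. Then

$$\sigma(-\psi)=\psi(c)\,(cPQ-qP-pQ)\ge\psi(c)\,PQ\,(c-2\varepsilon).$$

This settles the case $c\ge2\varepsilon$.

Now let $c<2\varepsilon\le1/4$. We have

$$\frac{\psi(a)-\psi(c)}p\le\psi(a)\min\Big\{\frac1p,\frac1\varepsilon\Big\}\le4\exp\Big(-\frac q{2\varepsilon}\Big).$$

For $p\ge1/4$, the last step follows from $1-a\ge q$. For $p<1/4$ we also have $1-a\ge1/2$, and hence $1-a\ge1/4+q/2$. The step then follows from $\varepsilon^{-1}\exp(-1/(4\varepsilon))\le4$. Consequently,

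$$q\big(\psi(a)-\psi(c)\big)\le4p\min\{q,\varepsilon\}\le p\big(\mu(b)-\mu(c)\big).$$

The same holds with $A$ and $B$ exchanged. Since $\square\psi\ge0$, (2) and (13) give $\sigma(\psi)\le\sigma(\mu)$. ∎

**A.2 Lemma** *For every $r>0$ and $T\subseteq V$, the function $f_T$ in (7) is monotone and weakly submodular.*

Proof: We use absolute sizes. The function $E$ is continuously differentiable, with $0\le E'(x)\le2x^+$, and $0\le E''\le4$ except at two points. We have $d(S)\le|S|$, and adding an element raises $d$ by at most $1$. So

$$F(S):=|S|^2-E(d(S))$$

is monotone. The same holds for $\mu(S):=r\min\{|S|,4r\}$. Thus $f_T=F+\mu$ is monotone, and $f_T(\varnothing)=0$. The function $\mu$ satisfies (13).

Fix an overlapping pair, and put

$$z:=d(A\cap B)\le c,\qquad\xi:=d(A\setminus B)\in[-\tfrac p{16},p],\qquad\eta:=d(B\setminus A)\in[-\tfrac q{16},q].$$

We abbreviate $\square(E\circ d)$ by $\square E$. By (2),

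$$\sigma(F)=pq(2c+p+q)-q\big(E(z+\xi)-E(z)\big)-p\big(E(z+\eta)-E(z)\big)+c\,\square E. \tag{14}$$

The bounds on $E''$ give $\square E\ge0$ if $\xi\eta\ge0$, and $\square E\ge-pq/4$ in any case.

*Case 1: $z\le0$.* Then $E(z)=0$, $E(z+\xi)\le p^2$ and $E(z+\eta)\le q^2$. So $\sigma(F)\ge c\,(2pq+\square E)\ge0$.

*Case 2: $\xi,\eta\le0$.* Each of the four terms in (14), taken with its sign, is nonnegative.

For the remaining cases, let $\chi(x):=x^2-E(x)$. Then $\chi'\le2r$ and $|\chi''|\le2$, and $\chi$ is constant on $[2r,\infty)$. On $(0,\infty)$, the quotient $\chi'(x)/x$ is nonnegative and nonincreasing. We write $\square\chi$ for $\square(\chi\circ d)$.

*Case 3: $z>0$ and $\xi,\eta\ge0$.* Fix $z,\xi,\eta$, and regard the right side of (14) as a function of real $c\ge z$, $p\ge\xi$ and $q\ge\eta$. It is nondecreasing in $c$, because $\square E\ge0$. It is nondecreasing in $p$, because $E(z+\eta)-E(z)\le2cq+q^2$, and likewise in $q$. Evaluating it at $(c,p,q)=(z,\xi,\eta)$ gives

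$$\sigma(F)\ge\eta\big(\chi(z+\xi)-\chi(z)\big)+\xi\big(\chi(z+\eta)-\chi(z)\big)-z\,\square\chi .$$

For $x\ge z$ we have $\chi'(x+\eta)\le(1+\eta/z)\chi'(x)$. Integrating over $[z,z+\xi]$ yields $z\,\square\chi\le\eta(\chi(z+\xi)-\chi(z))$. Hence $\sigma(F)\ge0$.

*Case 4: $z>0$ and $\xi\eta<0$.* By symmetry, let $\xi>0$ and $y:=-\eta\in(0,q/16]$. Put $v:=c-z\ge0$, and write $F=(|S|^2-d^2)+\chi\circ d$. Expanding (2) gives

$$\begin{aligned}\sigma(|S|^2-d^2)&=q(p^2-\xi^2)+p(q^2-y^2)+2v(pq-\xi y)+2z(p-\xi)(q+y)\\&\ge\tfrac12\,pq\,(q+v).\end{aligned}$$

If $z-y\ge2r$, then $\chi\circ d$ takes the same value on all four sets, and we are done. Otherwise $c<2r+q+v$, and (2) gives

$$\sigma(\chi\circ d)\ge-2rpy-2c\,\xi y\ge-\tfrac18\,pq\,(r+c)\ge-\tfrac18\,pq\,(3r+q+v).$$

Together, these bounds give $\sigma(F)\ge\frac38\,pq\,(q+v-r)$. This is nonnegative if $q+v\ge r$.

If $q+v<r$, then $b=c+q<4r$. So (13) gives $\sigma(\mu)\ge rpq$, and $\sigma(F+\mu)\ge0$. ∎
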